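# Exactness of Asynchronous $l$-Complete Approximations for Sign-Quantized Integrator Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how long a continuous-time chain of integrators can be before its $l$-complete approximations stop being exact. The chain has an unconstrained input and the state $(f,f',\dots,f^{(N)})$. An event-triggered sensor reports the signs of the state components. Signs change one at a time, and the changes may accumulate in finite time. We show that (i) the external behavior is asynchronously $l$-complete for some $l$ if and only if $N\le4$, (ii) the chain is $l$-initially bisimilar to its strongest asynchronous $l$-complete approximation for some $l$ if and only if $N\le2$, and (iii) for $N\ge6$ the finite external strings do not form a context-free language, so that no finite state abstraction is exact. In the positive cases $l=1$ suffices.

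## I. Introduction

Supervisory control of a continuous plant usually starts from a finite state model of the symbols that the plant can emit. The strongest $l$-complete approximation of Moor and Raisch [2], and its asynchronous version [3], build such a model from the strings of length $l+1$. Schmuck and Raisch [1] applied this construction to continuous-time plants with event-triggered sensors, modeled as $\phi$-dynamical systems [4]. They showed that the natural relation between plant and approximation is a bisimulation exactly when the external behavior is $l$-complete and states with the same recent past simulate each other. Related criteria are given in [5].

These criteria do not say which plants satisfy them. The running example of [1] is an arbitrary continuous scalar signal observed through threshold crossings, and its external behavior is $1$-complete. It is natural to ask whether exactness survives when the sensor also watches derivatives of the signal. We answer this for the simplest such sensor, which reports the signs of $f,f',\dots,f^{(N)}$. In discrete time the order $N$ is irrelevant: the signs in a chain of unit delays form a shift register, a special case of the finite bisimulations of Tabuada and Pappas [6].

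In continuous time, Rolle's theorem gives a one-step rule for sign changes. This rule is used in qualitative simulation [7] and in sign-based abstraction [8]. No qualitative simulator is both sound and complete for all models [9], but that result concerns a class of models rich enough to encode undecidable problems. The closest earlier work comes from real analysis. B. and M. Shapiro [10] asked how the zeros of $f$ and its derivatives can be arranged when $f^{(N)}$ never vanishes and $f$ has $N$ zeros. Kostov showed that all twelve orderings allowed by Rolle's theorem occur for $N=4$, and that some allowed orderings do not occur for $N=5$ (see [10], [11]). For fixed $N$ these orderings have bounded length, so they leave open whether a large $l$ removes all spurious strings.

Section II fixes notation and Section III introduces the plant. Section IV realizes sign sequences for short chains, and Section V derives long-range constraints for longer ones. The main theorem is stated in Section VI.

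Our results go beyond the cited work in three respects: (i) for $N\le4$ every finite or infinite sequence allowed by Rolle's theorem is realized, provided events may accumulate, (ii) for $N=5$ no finite list of forbidden strings describes the behavior, and (iii) for $N\ge6$ not even a pushdown automaton does. We do not decide whether the finite strings form a regular language for $N=5$.

## II. Preliminaries

Let $\Gamma$ be finite, $\mathcal B\subseteq\Gamma^{\mathbb N_0}$ and $l\ge1$. The *strongest asynchronous $l$-complete approximation* $\mathcal B^{l\uparrow}$ consists of all sequences whose first $l+1$ symbols begin an element of $\mathcal B$ and whose substrings of length $l+1$ all occur in elements of $\mathcal B$ [3]. The behavior is *asynchronously $l$-complete* if $\mathcal B=\mathcal B^{l\uparrow}$. The approximation is realized by a finite state machine whose state at time $k$ is the string of the preceding $\min(k,l)$ symbols.

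A *$\phi$-dynamical system* assigns to each trajectory $x$ a set $\phi(x)$ of pairs $(\gamma,\tau)$, where $\gamma\in\Gamma^{\mathbb N_0}$ and $\tau$ is a time scale transformation. We only use point to point transformations, given by sampling instants $s_0<s_1<\dots$ with $\tau(s_k)=k$. We call $(x,\gamma,\tau)$ a *run* and $x(s_k)$ its *$k$-th state*. In an *asynchronous state space* system, two runs can be concatenated at sampling instants where their states agree. A *run from $\xi$* is the tail of a run, starting at a sampling instant with state $\xi$.

For such systems, the definition in [1, Sec. V] takes the following form. A relation $\mathcal R$ between sampled states is an *$l$-initial simulation relation* from $\Sigma_1$ to $\Sigma_2$ if

- every $l$-th state of a run of $\Sigma_1$ is related to an $l$-th state of a run of $\Sigma_2$, and
- for $(\xi_1,\xi_2)\in\mathcal R$, every run from $\xi_1$ is matched by a run from $\xi_2$ with the same symbols and with related states at corresponding sampling instants.

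The systems are *$l$-initially bisimilar*, written $\Sigma_1\cong_l\Sigma_2$, if some $\mathcal R$ and its inverse are both $l$-initial simulation relations.

We use two facts on context-free languages. They are closed under nondeterministic finite state transductions [12]. By Parikh's theorem [13], the letter count vectors of such a language form a finite union of *linear sets* $b+\mathbb N_0p_1+\dots+\mathbb N_0p_j$ with nonnegative integer vectors $b,p_1,\dots,p_j$.

## III. Sign-Quantized Integrator Chains

For a real function $f\in C^N$, $N\ge0$, write $x=(x_0,\dots,x_N)=(f,\dots,f^{(N)})$, and let $\Gamma=\{+,-\}^{N+1}$. The top component $x_N$ is an arbitrary continuous signal, as in the example of [1].

**Definition 1.** An **event $i$** is a time at which $x_i$ vanishes and changes sign while no other component vanishes. A function $f\in C^N[0,\infty)$ is **admissible** if there are events $0<t_1<t_2<\dots$ such that no component vanishes at any other time before $\sup_kt_k\le\infty$. An **arc** is a $C^N$ function on a compact interval whose components vanish only at finitely many interior events.

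In both cases the **itinerary** is the sequence of sign vectors between events, including the initial one, and the **event word** is the sequence of event indices. The set of itineraries of arcs is denoted by $\mathcal L_N$. ◁

**Example 1.** Let $N=3$ and $f(t)=t^4-6t^2+t+6$ on $[-\frac12,\frac32]$. The initial signs are $(+,+,-,-)$. The functions $f'''$ and $f''$ vanish at $0$ and $1$, respectively. Moreover, $f'(0)>0$, the values $f'(1)$ and $f'(\frac32)$ are negative, and $f(1)>0>f(\frac32)$. Hence the event word is $3\,1\,2\,0$. ◁

**Definition 2.** The **sign-quantized chain** $\Sigma_N$ has as trajectories the vectors $x$ of admissible functions. The set $\phi(x)$ contains one pair $(\gamma,\tau)$ for each choice of $s_0\in[0,t_1)$ and $s_k\in(t_k,t_{k+1})$, $k\ge1$, with $\gamma(k)=\operatorname{sgn}x(s_{k+1})$. The set of all these $\gamma$ is the external behavior $\mathcal B_N$. The machine realizing $\mathcal B_N^{l\uparrow}$ is denoted by $\Sigma_N^{l\uparrow}$. ◁

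Thus each step emits the orthant that is entered. Gluing trajectories at equal sampled states preserves admissibility, so $\Sigma_N$ is an asynchronous state space $\phi$-dynamical system.

**Definition 3.** The letter $N$ is **enabled** at every $\sigma\in\Gamma$, and a letter $i<N$ is enabled if $\sigma_i\ne\sigma_{i+1}$. The letter $i$ leads to the vector $\sigma^i$ obtained by flipping $\sigma_i$. A word of successively enabled letters is a **Rolle word**, and the sign vectors it visits form a **Rolle sequence**. ◁

Since $\dot x_i=x_{i+1}$, every itinerary is a Rolle sequence.

**Lemma 1.**

(i) Every arc extends to an admissible function whose events do not accumulate.

(ii) Up to a time shift, arcs and admissible functions can be extended to the left by any number of events $N$.

(iii) For every string in $\mathcal L_N$ and every large $d$, there is a nonempty open set of polynomials of degree at most $d$ which, on a fixed interval, are arcs with this itinerary.

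*Proof:* See Appendix. ∎

By (i) and (ii), $\mathcal B_N$ is the set of itineraries of admissible functions, and $\mathcal L_N$ is both its set of nonempty prefixes and its set of nonempty substrings. Therefore

$$\mathcal B_N^{l\uparrow}=\{\gamma\mid\text{all substrings of }\gamma\text{ of length }l+1\text{ lie in }\mathcal L_N\}.\tag{1}$$

We will construct arcs from splines in which the two highest components act instantaneously.

**Definition 4.** Let $N\ge2$. A **labeled spline** is a function $f\in C^{N-2}[\alpha,\beta]$ made of finitely many polynomial pieces of degree exactly $N-1$, with the following properties.

- No two of $f,\dots,f^{(N-2)}$ have a common zero, and none vanishes at a knot or at $\beta$.
- Each piece carries a sign $\sigma_N$.
- Each knot carries a **block**. This is a nonempty Rolle word over $\{N-1,N\}$ leading from the pair $(\operatorname{sgn}f^{(N-1)},\sigma_N)$ on its left to the pair on its right.

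Its event word lists the blocks and the zeros of $f,\dots,f^{(N-2)}$ in $(\alpha,\beta)$ in temporal order. ◁

**Lemma 2.** Let $f$ be a labeled spline, and let $\xi_N\neq0$ have the sign carried by its first piece. For small $\varepsilon>0$ there are $f_\varepsilon\in C^N[\alpha,\beta]$ with initial state $(f(\alpha),\dots,f^{(N-1)}(\alpha),\xi_N)$ whose components vanish in $(\alpha,\beta]$ only at events, and whose event word is that of $f$. As $\varepsilon\to0$, the event times converge to those of $f$, and $f_\varepsilon^{(i)}\to f^{(i)}$ for $i\le N-1$, uniformly outside any neighborhood of the knots.

*Proof:* See Appendix. ∎

## IV. Realizing Rolle Sequences

For very short chains, no state restricts the future beyond Rolle's rule.

**Lemma 3.** Let $N\le2$ and let $\xi\in\mathbb R^{N+1}$ have no zero component. Then every infinite Rolle sequence starting at $\operatorname{sgn}\xi$ is the itinerary of an admissible function with $x(0)=\xi$ whose events do not accumulate.

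*Proof:* See Appendix. ∎

This property is lost with one more integrator.

**Example 2.** Let $N\ge3$ and $\xi=(1,-1,1,\dots,1)$. Keeping $x_N$ constant makes $1$ the first event. Driving $x_N$ quickly through zero makes $N$ the first event. The letter $0$ is enabled as well, but it cannot come first, since $f'''>0$ gives $f(t)\ge1-t+t^2/2>0$ up to the first event. ◁

For $N\le4$, such states can be avoided whenever the sequence to be generated is known in advance.

**Lemma 4.** If $N\le4$, then every infinite Rolle sequence lies in $\mathcal B_N$.

*Proof:* See Appendix. ∎

## V. Constraints with Unbounded Memory

Although four derivatives obey no sign constraint other than Rolle's rule, their signs can constrain amplitudes. Further integrators turn these constraints back into sign information. The relevant motion is the following.

**Definition 5.** A function $h\in C^3[e,e']$ is a **swing** if $h'(e)=h'(e')=0$ and, possibly after replacing $h$ by $-h$, there are $e<q<a<z<e'$ such that

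- $h'''<0$ on $[e,q)$, $h'''(q)=0$, and $h'''$ is strictly increasing on $[q,e']$,
- $h''<0$ on $[e,a)$ and $h''>0$ on $(a,e']$,
- $h>0$ on $[e,z)$ and $h<0$ on $(z,e']$.

We put $M=|h(e)|$, $c=|h''(e)|$ and $T=\sqrt{M/c}$, and define $M',c',T'$ likewise at $e'$. Furthermore, $L=a-e$ and $m=|h(a)|$. ◁

The next lemma shows that a swing reduces both amplitude and time scale. Its proof is a comparison argument in the spirit of the inequality theorem in [10].

**Lemma 5.** Every swing is monotone and satisfies

(i) $e'-a<L$, $\;M'<M-2m$, $\;c'>c$, and $\int_e^{e'}h$ has the sign of $h(e)$,

(ii) $e'-e<2\sqrt3\,T$ and $e'-z\ge\sqrt2\,T'$.

*Proof:* See Appendix. ∎

The fourth derivative of $h$ may change sign any number of times in $(e,q)$. Taking $h=f'$ therefore gives a constraint that no window can detect. Powers of letters denote repetition.

**Lemma 6.** Let $N=5$, let $n$ be even, and consider the Rolle word

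$$1\;2\;5^n\;4\;3\;1\;2\;0\qquad\text{starting at }(+,-,+,-,-,+).\tag{2}$$

Its Rolle sequence is not in $\mathcal L_5$. The parts of this sequence corresponding to $1\,2\,5^n$ and to $5^n\,4\,3\,1\,2\,0$ are in $\mathcal L_5$.

*Proof:* See Appendix. ∎

For $N=6$ we take $h=f''$. After an event $3$, Rolle's rule forces $h$ to perform one swing during each repetition of the word $6\,5\,4\,2\,3$. Let $K$ be the set of words obtained from this word by inserting any number of letters $0$ and $1$ anywhere before its final letter, and let

$$u=6\,5\,4\,1\,2\,3\in K.$$

Repeating $u$ damps the oscillation at a definite rate and leaves $f$ away from zero. Later swings cannot restore the amplitude, so the return to zero is slow.

**Lemma 7.** Let $N=6$. Let $S$ be the set of pairs $(k,r)$, $k\ge6$, for which some arc has an event word $3\,u^kv$, where $v\in K^r$ contains the letter $0$. Then

(i) $(k,r)\in S$ implies $r\ge3^{k-6}$, and

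(ii) for every $k\ge6$ there is an $r$ with $(k,r)\in S$.

*Proof:* See Appendix. ∎

## VI. Comparing the Chain with its Approximations

We can now state the main result.

**Theorem 1.** Let $\Sigma_N$ be the sign-quantized chain of Def. 2, whose events occur one at a time and may accumulate. For every $l\ge1$,

**(i)** $\mathcal B_N=\mathcal B_N^{l\uparrow}$ if and only if $N\le4$, and

**(ii)** $\Sigma_N\cong_l\Sigma_N^{l\uparrow}$ if and only if $N\le2$.

Furthermore,

**(iii)** $\mathcal L_N$ is not context-free if $N\ge6$.

*Proof:* **(iii)** Suppose $\mathcal L_6$ is context-free. A finite state transducer can read an itinerary, guess a decomposition $3\,u^kv$ as in Lemma 7, and output $\mathsf a^k\mathsf b^r$. Hence $S$ is a finite union of linear sets. By Lemma 7 (ii), one of them has a period with positive first coordinate. It then contains pairs with $k\to\infty$ and $r=O(k)$, contradicting Lemma 7 (i).

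For $N>6$, delete the signs with index above $6$ and merge equal consecutive symbols. This transduction maps $\mathcal L_N$ into $\mathcal L_6$, and it suffices to show that it is onto. Take the open set from Lemma 1 (iii) with $d>N+1$. For $i<j\le N+1$, the resultant of $f^{(i)}$ and $f^{(j)}$ is not identically zero, because adding a multiple of $t^i$ shifts $f^{(i)}$ by a constant and leaves $f^{(j)}$ unchanged. So the open set contains a polynomial for which $f,\dots,f^{(N+1)}$ have pairwise no common zero and no zero at the endpoints. This polynomial is an arc for $N$.

**(i)** For $N\le4$, all elements of $\mathcal B_N^{l\uparrow}$ are Rolle sequences, and Lemma 4 applies.

For $N=5$, take $n=2l$ in (2). Continue the word by extending an arc for $5^n\,4\,3\,1\,2\,0$ with Lemma 1 (i). Any $l$ consecutive letters lie within $1\,2\,5^n$ or after the first two letters. By (1) and Lemma 6, the resulting sequence lies in $\mathcal B_5^{l\uparrow}\setminus\mathcal B_5$.

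For $N\ge6$, the prefixes of $\mathcal B_N^{l\uparrow}$ form a regular language, so the claim follows from (iii).

**(ii)** For $N\le2$, relate $\xi$ to every state of $\Sigma_N^{l\uparrow}$ that has length $l$ and ends in $\operatorname{sgn}\xi$. By Lemmas 1 and 3, this relation and its inverse are $l$-initial simulation relations.

For $N\in\{3,4\}$, take $\xi$ from Example 2 and put $\sigma=\operatorname{sgn}\xi$. By Lemma 1, $\xi$ is the $l$-th state of a run. Bisimilarity would give a string of length $l$, ending in some $\rho$, with the same possible next symbols as $\xi$. By Lemma 4, these are the $\rho^i$ with $i$ enabled at $\rho$. They must include $\sigma^1$ and $\sigma^N$, so $\rho=\sigma$ or $\rho=(\sigma^1)^N$. In the first case they include $\sigma^0$, contradicting Example 2. In the second case the letter $1$ is not enabled, so they do not include $\sigma^N$.

For $N\ge5$, take $\gamma\in\mathcal B_N^{l\uparrow}\setminus\mathcal B_N$ and prepend $l$ symbols by means of events $N$. By (1) and Lemma 1 (ii), the result lies in $\mathcal B_N^{l\uparrow}$. Hence $\gamma$ is generated from an $l$-th state of $\Sigma_N^{l\uparrow}$, but from no state of $\Sigma_N$. ∎

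**Remark 1.** Accumulation of events is needed only for the positive part of (i) with $N\in\{3,4\}$. The word $NNN\dots$ can keep the signs $f<0$, $f'>0$, $f''>0$, which cannot persist for infinite time. If accumulation is forbidden, these two behaviors acquire an eventuality property and are no longer complete. By Lemma 1 (i), their $1$-complete approximations still have exactly the right finite strings. ◁

**Remark 2.** Additional thresholds do not repair (iii). Suppose the sensor also reports crossings of finitely many further levels of each component, again one at a time. The resultant argument applies equally to $f^{(i)}$ and $f^{(j)}$ shifted by constants. For $N\ge6$, the refined language therefore maps onto $\mathcal L_6$ under a transduction and is not context-free. ◁

**Remark 3.** In [1], a three-state machine shows that $l$-completeness alone does not make the natural relation a bisimulation. The chains with $N\in\{3,4\}$ show this gap in a controllable linear plant, for every $l$ and for every choice of relation. ◁

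## VII. Conclusion

For integrator chains with unconstrained input and sign sensors, with events that occur one at a time and may accumulate, we have determined when asynchronous $l$-complete approximations are exact. Bisimilarity holds up to the second derivative, and behavioral equality up to the fourth. Increasing $l$ moves neither threshold. From the sixth derivative on, no finite state or pushdown model has the correct finite strings. Whether $\mathcal L_5$ is regular remains open.

## References

[1] A.-K. Schmuck and J. Raisch, "Constructing (bi)similar finite state abstractions using asynchronous $l$-complete approximations," arXiv:1402.3506, 2014.

[2] T. Moor and J. Raisch, "Supervisory control of hybrid systems within a behavioural framework," *Systems & Control Letters*, vol. 38, 1999.

[3] A.-K. Schmuck and J. Raisch, "Asynchronous $l$-complete approximations," *Systems & Control Letters*, vol. 73, 2014.

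[4] A.-K. Schmuck and J. Raisch, "Simulation and bisimulation over multiple time scales in a behavioral setting," 2014.

[5] A.-K. Schmuck, P. Tabuada, and J. Raisch, "Comparing asynchronous $l$-complete approximations and quotient based abstractions," arXiv:1503.07139, 2015.

[6] P. Tabuada and G. J. Pappas, "Model checking LTL over controllable linear systems is decidable," in *Hybrid Systems: Computation and Control*, 2003.

[7] B. Kuipers, "Qualitative simulation," *Artificial Intelligence*, vol. 29, 1986.

[8] A. Tiwari and G. Khanna, "Series of abstractions for hybrid automata," in *Hybrid Systems: Computation and Control*, 2002.

[9] A. C. C. Say and H. L. Akın, "Sound and complete qualitative simulation is impossible," *Artificial Intelligence*, vol. 149, 2003.

[10] B. Shapiro and M. Shapiro, "A few riddles behind Rolle's theorem," *American Mathematical Monthly*, vol. 119, 2012.

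[11] V. P. Kostov, "Root arrangements of hyperbolic polynomial-like functions," *Revista Matemática Complutense*, vol. 19, 2006.

[12] J. Berstel, *Transductions and Context-Free Languages*. Teubner, 1979.

[13] R. J. Parikh, "On context-free languages," *Journal of the ACM*, vol. 13, 1966.

## Appendix

*Proof of Lemma 1:*

**(i)** Shift the end of the arc to time $0$, let $P$ be its Taylor polynomial of degree $N$ there, and continue by $P(t)+b\,t^{N+1}$. For $i\le N$, the $i$-th derivative vanishes at $t>0$ exactly when $b=b_i(t)$, where $b_i$ is a rational function with a pole of order $N+1-i$ at $0$. These functions are pairwise different. Hence, for all but finitely many $b$, no two components vanish together, and all zeros are simple.

Choose such a $b$ with sign opposite to $x_N(0)$, so that an event occurs. Stop at a later time $t\ge1$ that is not an event, and repeat.

**(ii)** Extend $x_N$ to a short interval on the left, boundedly and with the required number of sign changes, and integrate. The other components keep their signs.

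**(iii)** Let $\Pi$ be a polynomial with simple zeros that has the sign of $x_N$ throughout the interval. As $\varepsilon\to0$,

$$\Pi\cdot\Big(\varepsilon+\frac{|x_N|}{|\Pi|+\varepsilon}\Big)\to x_N$$

uniformly. Approximate the second factor by a polynomial that is positive on the interval, and integrate $N$ times with the original initial values. The zeros of $x_0,\dots,x_{N-1}$ are simple, so a close approximation has the same itinerary. All zeros of its components are simple and distinct, so the itinerary persists under small changes of the coefficients. ∎

*Proof of Lemma 2:*

For $y=x_{N-1}$, an event $N-1$ is a zero crossing and an event $N$ is a turning point. Rolle's rule says that zero is crossed only while $|y|$ is decreasing.

A nonempty block can connect any two nonzero values of $y$ with the appropriate signs. At its local maxima, choose $|y|$ larger than both given moduli. At its nonzero local minima, choose $|y|$ smaller than both. Consecutive values are then in the required order and can be joined monotonically in any positive time.

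Replace the step function $f^{(N-1)}$ by a $C^1$ function $y_\varepsilon$ that executes each block within distance $\varepsilon$ of its knot. Elsewhere, let $y_\varepsilon$ be $\varepsilon$-close to $f^{(N-1)}$, with a nonzero derivative of the prescribed sign. We can also impose $y_\varepsilon(\alpha)=f^{(N-1)}(\alpha)$ and $y_\varepsilon'(\alpha)=\xi_N$, and keep the $y_\varepsilon$ uniformly bounded.

Integration gives $f_\varepsilon\to f$ in $C^{N-2}$. The zeros of $f,\dots,f^{(N-2)}$ are simple, distinct and away from the knots. They therefore persist in the same order, and no new ones appear. ∎

*Proof of Lemma 3:*

A Rolle word for $N$ lifts to one for $N+1$: choose any initial sign $\sigma_{N+1}$, and insert the letter $N+1$ before each $N$ that would not be enabled. A realization of the lifted word realizes the original one. So let $N=2$.

We generate one letter at a time, applying Lemma 2 to a piecewise linear spline that starts at the current state. For the letter $0$, follow the tangent line slightly beyond its zero. For a letter $1$ or $2$, place a knot with this one-letter block just after the start. Choose the new slope so small that $f$ has no zero during the next unit of time, and stop after that unit. No two consecutive letters are $0$, so the total time is infinite. ∎

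*Proof of Lemma 4:*

By lifting, we may assume $N=4$. In steps 1) to 3), the Rolle word contains infinitely many letters $2$.

**1) Split the word into segments.** Every sign vector is the endpoint of one of the Rolle words $2$, $23$, $234$. We prepend this word and cut it off at the end. It thus suffices to generate $v_1\,2\,v_2\,2\dots$ starting from an event $2$, where the *segments* $v_j$ contain no $2$.

In each segment, multiply $f$ by $\pm1$ so that $f''>0$. Name the quadrants of $(f,f')$ by

$$A=(+,-),\quad B=(-,-),\quad C=(-,+),\quad D=(+,+).$$

Within a segment, the *low* letters $0$ and $1$ allow only the moves

$$A\xrightarrow{0}B\xrightarrow{1}C\xrightarrow{0}D,\qquad A\xrightarrow{1}D.$$

The change of normalization between segments exchanges $A$ with $C$ and $B$ with $D$. The maximal subwords over $\{3,4\}$ will be the blocks. A segment has at most one block per quadrant. It has at least one block, since $f'''$ is positive at its start and negative at its end.

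For a state with $x_2=0$, put $\kappa=x_0^2|x_3|/|x_1|^3$. Starting in $A$, the cubic $x_0+x_1t+x_3t^3/6$ leaves $A$ by the event $0$ if $\kappa<8/9$, and by the event $1$ if $\kappa>8/9$. We say that a state with the correct signs *fits* a segment if one of the following holds:

- the segment does not start in $A$;
- it starts in $A$, its first low letter is $0$, and $\kappa<8/9$;
- it starts in $A$, its first low letter is $1$ or absent, and $\kappa>8/9$.

**2) Generate a segment from a fitting state, ending in a state that fits the next one.** Follow the initial cubic, and place a knot in each quadrant that has a block. At a knot, write $p(t)=p_0+p_1t+p_2t^2/2$ for the osculating parabola, so that $p_2>0$.

A knot in $A$ is placed so close to the exit of the initial cubic that $p_0p_2<p_1^2/2$ if this exit is by $0$, and $p_0p_2>p_1^2$ if it is by $1$. The parabola then leaves $A$ by the same event. From $B$ or $C$, both the initial cubic and any such parabola make the only available moves until they reach $D$.

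After each block except the last, choose $|f'''|$ so small that the new cubic stays convex and follows $p$ into the quadrant of the next block. After the last block, continue with $p(t)-p_2t^3/(6s)$, where $s>0$ is free. This cubic is convex up to its inflection at $t=s$, where

$$f=p_0+p_1s+\tfrac13p_2s^2,\qquad f'=p_1+\tfrac12p_2s,\qquad f'''=-p_2/s.\tag{3}$$

If $p_1<0$, then $f'$ in (3) vanishes at $s=-2p_1/p_2$, and there $f=p_0-\frac23p_1^2/p_2$. As $s$ increases, the point $(f,f')$ in (3) therefore visits the same quadrants as the parabola. By convexity, its quadrant determines the low events on $[0,s]$, except for a passage from $A$ to $D$. In that case, the events are those of the parabola for all large $s$.

Hence a suitable $s$ completes the segment. We record the remaining freedom according to the final quadrant.

- **End in $D$.** Every large $s$ works.
- **End in $A$.** Every $s\in(0,s_+)$ works, where $s_+=-2p_1/p_2$. As $s\to s_+$, we have $f'\to0$, while $f$ and $f'''$ have nonzero limits.
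- **End in $C$.** The suitable $s$ form an interval $(s_-,s_+)$. As $s\to s_+$, we have $f\to0$, while $f'$ and $f'''$ have nonzero limits. Thus $\kappa\to0$. As $s\to s_-$, $f$ has a nonzero limit, and either $f'\to0$ or $s_-=0$. Thus $\kappa\to\infty$.

In the last two cases, we call the value of (3) at $s_+$ the *limit state*.

Only a segment ending in $C$ is followed by one starting in $A$. We can therefore always end in a state that fits the next segment. Extend the spline slightly beyond its final inflection, apply Lemma 2, and stop at the resulting event $2$. Its time and the values of $f,f',f'''$ are arbitrarily close to the planned ones, so the state still fits. Repeating this from the actual state gives a $C^4$ function with the required itinerary.

**3) Make the total time infinite.** We name a segment by its first and last quadrant and distinguish four cases.

*(a) Infinitely many segments end in $D$.* Take $s\ge2$ in each of them.

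A segment ending in $B$ is followed by a segment $DD$. If (a) fails, all late segments are therefore of type $AA$, $AC$ or $CC$, and the types $AA$ and $CC$ occur in consecutive pairs.

*(b) There are infinitely many such pairs.* After the change of normalization, the limit state of an $AA$ segment has $x_0<0$, $x_1=0$ and $x_3>0$. Starting from it, place the knot of the $CC$ segment at time $\eta$ and take $s=2$. As $\eta\to0$, (3) gives $f\to x_0$, $f'\sim x_3\eta$ and $|f'''|=x_3\eta/2$. For a small fixed $\eta$, the endpoint thus lies in $C$ and has $\kappa>8/9$.

The same holds for nearby initial states, and we end the $AA$ segment in one of them. Then either $s=2$ or some $s$ close to $s_+>2$ fits the following segment.

If (a) and (b) fail, all late segments are of type $AC$. Each can be started arbitrarily close to the limit state of its predecessor, which has $x_0=0$ and $x_1<0<x_3$.

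*(c) Infinitely many of these segments have a block in $A$ or $B$.* Start such a segment with small $x_0$, and place its first knot close to the zero of $f$. Then $p_2=O(x_0)$, while $p_1$ stays away from zero. In step 2) we can keep $f''\le2p_2$ until the event $1$. The segment then lasts at least $|p_1|/(2p_2)$, which we make larger than $2$.

*(d) All late segments have their only block in $C$.* From a limit state, the initial cubic reaches its minimum at time $\theta=\sqrt{2|x_1|/x_3}$. A knot exactly there would give $(p_0,p_1,p_2)=(-\frac23|x_1|\theta,\,0,\,x_3\theta)$. By (3), we would have $s_+=\theta$, and the same limit state would recur up to sign.

Let $\theta_j$ belong to the limit state preceding segment $j$. Start close enough to this state, and place the knot close enough after the minimum. By continuity, the segment lasts more than $\theta_j/2$, and $\theta_{j+1}>(1-2^{-j})\theta_j$. Hence the $\theta_j$ are bounded away from zero.

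In every case, sufficiently accurate smoothing leaves the sum of the durations infinite.

**4) Treat words with finitely many letters $2$.** Such a word consists of a finite prefix and a tail over $\{3,4\}$. One of $2$, $32$, $432$ is a Rolle word from any sign vector. So the prefix can be continued to a word of the kind already treated, and it is realized by an arc.

Execute the $j$-th letter of the tail as a one-letter block, as in the proof of Lemma 2, taking time $\varepsilon2^{-j}$ and ending with $|f'''|=4^{-j}$. This can be done with $f'''=O(4^{-j})$ and $f^{(4)}=O(2^{-j}/\varepsilon)$. For small $\varepsilon$, the signs of $f,f',f''$ do not change. Continuing with $f'''=0$ after the accumulation time gives an admissible function. ∎

*Proof of Lemma 5:*

Normalize $h(e)>0$. The signs of $h''$ give $h'<0$ on $(e,e')$.

**(i)** For $0\le s\le\min(L,e'-a)$, put $U(s)=h(a+s)+h(a-s)-2m$. Then $U(0)=U'(0)=U''(0)=0$, and

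$$U'''(s)=h'''(a+s)-h'''(a-s)>0\qquad\text{for }s>0.$$

Hence $U$ and $U'$ are positive for $s>0$. If $L\le e'-a$, then $U'(L)=h'(a+L)\le0$, which is impossible. So $s_*=e'-a<L$.

Now $U(s_*)>0$ gives $M'<M-2m$. Also, $\int_{a-s_*}^{e'}h=\int_0^{s_*}(U+2m)>0$, and $h>0$ on $[e,a-s_*]$. Finally,

$$\frac{c^2}2=\int_e^a(-h'')\,h'''<h'''(a)\,|h'(a)|<\int_a^{e'}h''h'''=\frac{c'^2}2.$$

**(ii)** The function $-h''$ is increasing on $[e,q]$ and concave on $[q,a]$. Thus $-h''(t)\ge c(a-t)/L$ on $[e,a]$, and

$$M>M-m=\int_e^a(a-t)(-h''(t))\,dt\ge cL^2/3.$$

This gives $e'-e<2L<2\sqrt3\,T$. On $[a,e']$ we have $h''\le c'$, so $0=h(z)\le-M'+c'(e'-z)^2/2$. ∎

*Proof of Lemma 6:*

**1) Show that (2) is not realized.** Suppose an arc realizes (2), and let $h=f'$. Denote the first event by $z_0$, the two events $2$ by $e$ and $e'$, and the last event by $t_*$. The prescribed signs make $h$ a swing on $[e,e']$ with $h(e)>0$.

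On $[z_0,e]$ we have $h\ge0$ and $h'''<0$. Hence $h''\ge-c$ and $h(e-s)\ge M-cs^2/2$. As $h(z_0)=0$, this implies $e-z_0\ge\sqrt2\,T$ and

$$\int_{z_0}^eh\ge\tfrac{2\sqrt2}3MT.$$

On $[e',t_*]$ we have $h'''>0$, so $h(e'+s)\ge-M'+c's^2/2$ and

$$\int_{e'}^{t_*}h\ge-\tfrac{2\sqrt2}3M'T'.$$

Lemma 5 (i) gives $\int_e^{e'}h>0$ and $M'T'<MT$. Therefore $f(t_*)>f(z_0)>0$, contradicting $f(t_*)=0$.

**2) Realize the two parts.** For $1\,2\,5^n$, obtain $f'$ from Lemma 4 and integrate with a large positive constant.

For the second part, precede the polynomial of Example 1 by a short quartic piece with negative leading coefficient, joined in $C^3$. Label both pieces with $\sigma_5=+$ and the knot with the block $4$. Lemma 2 yields an arc with event word $4\,3\,1\,2\,0$ starting at $(+,+,-,-,-,+)$. Lemma 1 (ii) prepends $5^n$. ∎

*Proof of Lemma 7 (i):*

Put $g=f'$ and $h=f''$. Let $e_0<\dots<e_{k+r}$ be the events $3$, and index the data of the swing on $[e_j,e_{j+1}]$ by $j$. By Lemma 5, $M_j$ and $T_j$ decrease and $c_j$ increases. For $j<k$, the function $g$ has exactly one zero $\omega_j$ in swing $j$, and $\omega_j\in(a_j,z_j)$. When considering this swing, we normalize $h(e_j)>0$. Then $g(a_j)<0<g(e_{j+1})$.

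**1) Show that the oscillation decays.** Convexity of $h$ on $[a_j,e_{j+1}]$ gives

$$0<\int_{a_j}^{e_{j+1}}h\le\tfrac12(e_{j+1}-a_j)(m_j-M_{j+1}).$$

So $M_{j+1}<m_j$, and Lemma 5 (i) yields $M_{j+1}<M_j/3$. With $E_j=M_jT_j^2=M_j^2/c_j$, we obtain

$$E_{j+1}<E_j/9\qquad(j<k).\tag{4}$$

**2) Show that $f$ is left away from zero.** For $1\le j<k$, let $G_j=\int_{\omega_{j-1}}^{\omega_j}|g|$. On $[e_j,a_j]$, the function $h$ is concave and $|g(t)|>\int_t^{a_j}h$. Using $M_j>2m_j$,

$$G_j>\int_{e_j}^{a_j}(t-e_j)h(t)\,dt\ge L_j^2\Big(\frac{M_j}6+\frac{m_j}3\Big)>\frac23m_jL_j^2.\tag{5}$$

Now let $1\le j\le k-2$ and $\vartheta=(z_j-a_j)/L_j\in(0,1)$. On $[\omega_j,\omega_{j+1}]$, the maximum of $|g|$ is attained at $z_j$. By convexity,

$$g(z_j)<\int_{a_j}^{z_j}h\le\tfrac12m_j\vartheta L_j.$$

Lemma 5 gives $\sqrt2\,T_{j+1}\le e_{j+1}-z_j<(1-\vartheta)L_j$, and therefore

$$\omega_{j+1}-\omega_j<e_{j+2}-a_j<L_j+2\sqrt3\,T_{j+1}<L_j\big(1+\sqrt6\,(1-\vartheta)\big).$$

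Since $\sqrt6<5/2$, these bounds and (5) imply

$$G_{j+1}<\frac{\vartheta(7-5\vartheta)}4\,m_jL_j^2\le\frac{49}{80}\,m_jL_j^2<\frac{15}{16}\,G_j.$$

The values $f(\omega_0),\dots,f(\omega_{k-1})$ all have the same sign. Their moduli alternately rise and fall by the decreasing amounts $G_1,G_2,\dots$. Hence

$$|f(\omega_{k-1})|>\min(G_1-G_2,\;G_2-G_3)>\frac{G_2}{16}>\frac{E_3}{12}.\tag{6}$$

The last step uses (5), $m_2>M_3$ and $L_2>\sqrt2\,T_3$.

**3) Show that the return is slow.** The function $f$ has a zero $t_*$ in $(e_k,e_{k+r})$. We have $f'(\omega_{k-1})=0$ and $|f''|\le M_{k-1}$ on $[\omega_{k-1},t_*]$. By Lemma 5 (ii), this interval is shorter than $2\sqrt3\,(r+1)T_{k-1}$. Taylor's formula gives

$$|f(\omega_{k-1})|<6(r+1)^2E_{k-1}.$$

Together with (4) and (6), this yields $(r+1)^2>9^{k-4}/72>9^{k-6}$. ∎

*Proof of Lemma 7 (ii):*

**1) Construct a spline.** Given $M_0\ge M_1\ge\dots>0$, put

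$$m_j=\tfrac12(M_j-M_{j+1}),\qquad L_j=\tfrac12\sqrt{M_j+M_{j+1}},$$

and $e_0=0$, $a_j=e_j+L_j$, $e_{j+1}=a_j+L_j$. Define

$$(-1)^jh(a_j+L_js)=m_j+L_j^2(s^3-3s),\qquad|s|\le1.$$

At $e_j$, the adjacent pieces have $(h,h',h'')=(-1)^j(M_j,0,-6)$, so $h\in C^2$.

Take $M_j=9^{-\min(j,k)}$. For $j<k$ we then have $m_j=\frac85L_j^2$ and $L_j=3^{-j}L_0$. A primitive $g$ of $h$ on $[e_0,e_k]$ is given by

$$(-1)^jg(a_j+L_js)=L_j^3\Big(-\frac{33}{140}+\frac85s-\frac32s^2+\frac14s^4\Big).$$

Indeed, the bracket equals $-\frac{108}{35}$ at $s=-1$ and $\frac4{35}$ at $s=1$, so the pieces match. The bracket increases up to the zero $z_j$ of $h$, decreases afterwards, and is negative at $s=0$. Thus $g$ has exactly one zero in each of these pieces, and it lies in $(a_j,z_j)$.

For $j\ge k$ we have $m_j=0$, and $h$ is the classical periodic Euler spline. Continue $g$ as its primitive. Then $g(e_j)=g(e_k)\ne0$, and the integrals of $g-g(e_k)$ over consecutive pieces cancel. Any primitive of $g$ is therefore unbounded along $e_k,e_{k+2},\dots$. Choose $r$ and a primitive $f$ that has constant nonzero sign on $[e_0,e_k]$ and the opposite sign at $e_{k+r}$.

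**2) Separate coinciding events.** We make three successively smaller perturbations, each preserving the strict inequalities above.

- Lower $M_{k+1},\dots,M_{k+r}$ so that $M_0,\dots,M_{k+r}$ decrease strictly. Then $a_j<z_j$ in every piece.
- Extend $h$ slightly to the left of $e_0$ by reflection, and extend the last cubic slightly beyond $e_{k+r}$. Keep the successive values of $h'''$, but switch between them a time $\eta$ after each zero of $h'$. These zeros are simple, so the perturbed spline converges in $C^2$ as $\eta\to0$.
- Change the integration constant of $g$, and then that of $f$, so that their zeros avoid the knots, the endpoints and the zeros of their higher derivatives. Each time, only finitely many values are excluded.

Label each piece with $\sigma_6=\operatorname{sgn}h'''$ and each knot with the block $6\,5$. This gives a labeled spline $f$ with event word $3\,u^kv$, where $v\in K^r$ contains the letter $0$. Lemma 2 turns it into an arc. ∎
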